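\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,mathpazo}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\def\I{{\mathcal I}}
\def\J{{\mathcal J}}
\def\U{{\mathcal U}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\sbs{\subset}
\def\al{\alpha}
\def\Gogus{G\"{o}\u{g}\"{u}\c{s}}

\title{Continuity of Lower Envelopes by a Single Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of \Gogus's characterization of the semicontinuity of lower envelopes in terms of their fibers, for arbitrary normed spaces and without two of his four hypotheses. The fibers have a convex limit along an ultrafilter, and it is enough to separate one point from this limit. We deduce the criteria for continuity in terms of $c$-regularity and apply them to steepest descent directions. Some of these consequences need extra assumptions, as we show by examples.
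\end{abstract}
\maketitle

\section{Introduction}

Suppose that a compact convex set $\J_a$ of functionals on a normed space $X$, called a fiber, depends on a parameter $a$. Minimizing $f(x)$ over $f\in\J_a$ produces a function of $a$, the lower envelope of the vector $x$. The main theorem of \Gogus\ \cite[Theorem 3.4]{G11} says that all envelopes are upper (lower) semicontinuous exactly when the fibers form a lower (upper) semicontinuous multifunction. It grew out of his work on Jensen measures \cite{G05}. The proof in \cite{G11} introduces several auxiliary envelopes, uses them to compute the semicontinuous regularizations of the original one, and translates the result into equalities between limit sets of fibers.

Up to signs an envelope is a support function, and in that language closely related criteria go back at least to Castaing and Valadier \cite[Theorems II-20 and II-21]{CV}. The delicate implication is the one which yields lower semicontinuity of the fibers. If a sequence of fibers avoids an open set, the customary argument separates each fiber from that set, normalizes the separating vectors, extracts a cluster point of them, and uses a uniform estimate over the fibers to show that this cluster point still separates.

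We take the limit first and separate afterwards. Along an ultrafilter the fibers have a limit set which is convex and avoids the same open set. One separation then gives the vector whose envelope is discontinuous. No auxiliary envelopes, normalization or uniform estimates are needed, and the whole proof (Theorem \ref{Th:main}) takes three short paragraphs. The tools are standard. In particular, the existence of convex limits of convex sets is the familiar principle behind Blaschke's selection theorem; see \cite[Theorem 7]{Sadr} for a locally convex version. Our contribution is the shortcut that this principle provides here.

In Section \ref{Sec:env} we also recover the description of semicontinuity by limit sets, and in Section \ref{Sec:gauge} the application to vector optimization. Three of these accompanying claims in \cite{G11} are false as printed, so we prove corrected versions. First, continuity of the envelopes does not always imply $c$-regularity when the latter is defined by sequences. It does when $X$ is separable, and it does for every $X$ if neighborhoods are used instead. Second, the results on joint continuity need a local bound on the fibers, which is automatic in a Banach space. Third, continuity of the descent directions needs joint continuity of the differentials. The counterexamples are in Section \ref{Sec:ex}, and none of the proofs depends on them. The main theorem itself needs no correction.

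\section{Fibers and $c$-regularity}\label{Sec:def}

Throughout, $A$ is a metric space and $X$ is a normed space. We take real scalars; in the complex case one replaces every functional by its real part. The fibers $\J_a\sbs X^*$, $a\in A$, are subject to two conditions:

\smallskip
$\J0$: every $\J_a$ is nonempty, convex and weak-$*$ compact;

$\J1$: whenever $\{a_j\}$ converges in $A$ and $f_j\in\J_{a_j}$, the sequence $\{f_j\}$ has a weak-$*$ convergent subsequence.
\smallskip

The multifunction $\J$ is \emph{lower semicontinuous} at $a$ if every weak-$*$ open set which meets $\J_a$ meets $\J_b$ for all $b$ in a neighborhood of $a$. It is \emph{upper semicontinuous} at $a$ if the same holds with ``contains'' in place of ``meets''. Since the fibers are compact, this agrees with the definition in \cite{G11} by open subsets of $A\times X^*$.

The following limit sets are needed only after the main theorem. Let $S_a$ be the set of sequences in $A$ converging to $a$. For $s=\{a_j\}\in S_a$, write $\J^s_a$ for the set of weak-$*$ limits of sequences $f_j\in\J_{a_j}$, write $\J^{ws}_a$ for the set of weak-$*$ limits of their subsequences, and write $\J^{cs}_a$ for the weak-$*$ closed convex hull of $\J^{ws}_a$. Put
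\[
\J^1_a=\bigcup_{s\in S_a}\J^s_a=\bigcup_{s\in S_a}\J^{ws}_a,\qquad
\J^{2s}_a=\bigcap_{s\in S_a}\J^s_a,\qquad
\J^{2cs}_a=\bigcap_{s\in S_a}\J^{cs}_a .
\]
For the constant sequence, $\J^s_a=\J^{cs}_a=\J_a$. To these sets from \cite{G11} we add the topological lower limit $\J^2_a$. It consists of those $f\in X^*$ for which every weak-$*$ neighborhood of $f$ meets $\J_b$ for all $b$ in some neighborhood of $a$. Then
\begin{equation}\label{chain}
\J^{2s}_a\sbs\J^2_a\sbs\J_a\sbs\J^1_a,
\end{equation}
and lower semicontinuity at $a$ means that $\J^2_a=\J_a$. As in \cite{G11}, the point $a$ is \emph{$c$-regular} if $\J^1_a=\J^{2s}_a$, and \emph{$c_2$-regular} if $\J^{cs}_a=\J_a$ for all $s\in S_a$. We call it \emph{topologically $c$-regular} if $\J^1_a=\J^2_a$.

\begin{Remark}
Two more conditions are assumed in \cite{G11}: every $\J^{2s}_a$ is nonempty ($\J2$), and every $\J^{cs}_a$ is weak-$*$ compact ($\J3$). Our proofs use neither.
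\end{Remark}

\section{Lower envelopes}\label{Sec:env}

The \emph{lower envelope} of $x\in X$ is the function
\[
\I x(a)=\min\{f(x):f\in\J_a\},\qquad a\in A.
\]
Let $X'$ be the space of all linear functionals on $X$ with the topology of pointwise convergence. It induces the weak-$*$ topology on $X^*$, and its continuous linear functionals are the evaluations at points of $X$. The Hahn--Banach separation theorem therefore reads as follows.

\smallskip
(S) \emph{If $C\sbs X'$ is nonempty and convex and $f\in X'$ is not in its closure, then $f(x)<\inf_{g\in C}g(x)$ for some $x\in X$.}
\smallskip

Fix a free ultrafilter $\U$ on the positive integers. If $a_j\to a$ and $f_j\in\J_{a_j}$, then $\{f_j(x)\}$ is bounded for each $x$, because by $\J1$ each of its subsequences has a convergent subsequence. Hence $\lim_\U f_j$ exists in $X'$.

\begin{Theorem}\label{Th:main}
Assume $\J0$ and $\J1$, and let $a\in A$.
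\begin{enumerate}
\item All envelopes $\I x$, $x\in X$, are upper semicontinuous at $a$ if and only if $\J$ is lower semicontinuous at $a$.
\item All envelopes $\I x$, $x\in X$, are lower semicontinuous at $a$ if and only if $\J$ is upper semicontinuous at $a$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The inequality $\I x(b)<t$ says that $\J_b$ meets the open set $\{f:f(x)<t\}$, and $\I x(b)>t$ says that $\J_b$ is contained in the open set $\{f:f(x)>t\}$. This gives both ``if'' parts.

Suppose $\J$ is not lower semicontinuous at $a$. Then there are $f\in\J_a$, an open set $V\sbs X'$ containing $f$, and points $a_j\to a$ with $\J_{a_j}\cap V=\emptyset$. The set
\[
L=\{\lim\nolimits_\U f_j:\ f_j\in\J_{a_j}\text{ for all }j\}
\]
is convex, since the fibers are convex and $\lim_\U$ is linear. It misses $V$, since $V$ is open. By (S) there is $x\in X$ with $f(x)<g(x)$ for all $g\in L$. Choosing $f_j\in\J_{a_j}$ with $f_j(x)=\I x(a_j)$, we get
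\[
\I x(a)\le f(x)<\lim\nolimits_\U f_j(x)\le\limsup_j\I x(a_j).
\]
So $\I x$ is not upper semicontinuous at $a$.

Suppose $\J$ is not upper semicontinuous at $a$. Then there are an open set $V\sbs X'$ containing $\J_a$, points $a_j\to a$, and $f_j\in\J_{a_j}\setminus V$. By $\J1$ we may assume that $f_j\to f$. Then $f\notin V$, so $f$ lies outside the compact convex set $\J_a$, and (S) gives $x\in X$ with
\[
\I x(a)>f(x)=\lim_jf_j(x)\ge\liminf_j\I x(a_j).
\]
So $\I x$ is not lower semicontinuous at $a$.
\end{proof}

We turn to the limit sets. Parts a and b of the next statement are those of \cite[Corollary 3.3]{G11}.

\begin{Corollary}\label{Cor:sets}
Assume $\J0$ and $\J1$, and let $a\in A$.

a. All envelopes are upper semicontinuous at $a$ if and only if $\J^{2cs}_a=\J_a$.

b. All envelopes are lower semicontinuous at $a$ if and only if $\J^1_a=\J_a$.

c. All envelopes are continuous at $a$ if and only if $a$ is $c_2$-regular, and if and only if $a$ is topologically $c$-regular.
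\end{Corollary}

\begin{proof}
For $s=\{a_j\}\in S_a$ and $x\in X$ we have
\begin{equation}\label{liminf}
\liminf_j\I x(a_j)=\inf_{f\in\J^{ws}_a}f(x)=\inf_{f\in\J^{cs}_a}f(x).
\end{equation}
In the first equality, ``$\le$'' holds because $\I x(a_j)\le f_j(x)$ for $f_j\in\J_{a_j}$. For ``$\ge$'', apply $\J1$ to minimizers $f_j$ along a subsequence which realizes the lower limit. The second equality holds because $f\mapsto f(x)$ is linear and continuous.

Now $\I x$ is upper semicontinuous at $a$ exactly when the left side of \eqref{liminf} is at most $\I x(a)$ for every $s$, and lower semicontinuous exactly when it is at least $\I x(a)$ for every $s$. By (S), the first condition holds for all $x$ if and only if $\J^{cs}_a\supset\J_a$ for every $s$, and the second if and only if $\J^{cs}_a\sbs\J_a$ for every $s$. This proves a, b and the first equivalence in c. The second follows from b, Theorem \ref{Th:main}(1) and \eqref{chain}.
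\end{proof}

\begin{Corollary}\label{Cor:creg}
If $a$ is $c$-regular, then all envelopes are continuous at $a$. The converse holds if countably many vectors $x_k\in X$ separate the points of $\J_a$, in particular if $X$ is separable.
\end{Corollary}

\begin{proof}
By \eqref{chain}, a $c$-regular point is topologically $c$-regular. Conversely, let the envelopes be continuous at $a$, let $f\in\J^1_a=\J_a$, and let $a_j\to a$. Choose $f_j$ minimizing the weak-$*$ continuous function
\[
d(g)=\sum_{k\ge1}2^{-k}\min\{1,|g(x_k)-f(x_k)|\}
\]
over $\J_{a_j}$. Since $\J$ is lower semicontinuous at $a$, we have $d(f_j)\to0$. The limit $g$ of any convergent subsequence of $\{f_j\}$ lies in $\J^1_a=\J_a$ and satisfies $d(g)=0$, so $g=f$. By $\J1$ it follows that $f_j\to f$. Thus $f\in\J^{2s}_a$.
\end{proof}

\section{Gauge functions and steepest descent directions}\label{Sec:gauge}

In vector optimization, $\J_a$ generates the positive polar of a closed convex pointed cone $K_a\sbs X$, and descent is measured by the \emph{gauge function}
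\[
G(a,x)=\max\{f(x):f\in\J_a\}=-\I(-x)(a);
\]
see \cite{DS} and \cite[Section 4]{G11}. The cones play no role in the arguments below. Besides $\J0$ and $\J1$ we now assume:

\smallskip
(B) every point of $A$ has a neighborhood $W$ such that $\bigcup_{b\in W}\J_b$ is norm bounded.
\smallskip

This is automatic if $X$ is complete. Indeed, if (B) fails at $a$, there are $a_j\to a$ and $f_j\in\J_{a_j}$ with $\|f_j\|\to\infty$, which contradicts $\J1$ and the uniform boundedness principle.

\begin{Theorem}\label{Th:gauge}
Assume $\J0$, $\J1$ and \textup{(B)}.

a. $G$ is lower semicontinuous on $A\times X$ if and only if $\J^{2cs}_a=\J_a$ for all $a$.

b. $G$ is upper semicontinuous on $A\times X$ if and only if $\J^1_a=\J_a$ for all $a$.

c. $G$ is continuous on $A\times X$ if and only if all points of $A$ are topologically $c$-regular. This holds if all points are $c$-regular, and conversely when $X$ is separable.
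\end{Theorem}

\begin{proof}
By (B), for each $a$ there is $M$ such that $|G(b,y)-G(b,x)|\le M\|y-x\|$ for all $x,y\in X$ and all $b$ near $a$. So either semicontinuity of $G$ at $(a,x)$ is equivalent to the same semicontinuity of $G(\cdot,x)$ at $a$. Apply Corollaries \ref{Cor:sets} and \ref{Cor:creg}.
\end{proof}

Let $F_\sigma:\R^d\to X$ be continuously differentiable maps, with $\sigma$ in a topological space $S$. For $t=(a,\sigma,\al)\in A\times S\times\R^d$ and $\nu\in\R^d$ put
\[
h_t(\nu)=G(a,DF_\sigma(\al)\nu),\qquad \kappa_t(\nu)=h_t(\nu)+\tfrac12|\nu|^2,
\]
where $|\cdot|$ is the Euclidean norm. As $h_t$ is sublinear, $\kappa_t$ has a unique minimizer $\nu_t$, the \emph{steepest descent direction}. The strong convexity estimate in the next proof is the one used by Svaiter \cite[proof of Theorem 3.1]{Sv} for a fixed cone.

\begin{Theorem}\label{Th:descent}
Assume $\J0$, $\J1$ and \textup{(B)}. Suppose that all points of $A$ are $c$-regular, or just topologically $c$-regular, and that $(\sigma,\al)\mapsto DF_\sigma(\al)$ is continuous. Then the direction $\nu_t$ and the optimal value $\kappa_t(\nu_t)$ are continuous in $t$.
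\end{Theorem}

\begin{proof}
By Theorem \ref{Th:gauge}, $h_t(\nu)$ is continuous in $(t,\nu)$. Fix a parameter $\tau$. Since the unit sphere is compact, $\delta(t)=\max_{|\nu|=1}|h_t(\nu)-h_\tau(\nu)|$ tends to $0$ as $t\to\tau$. Put $r=|\nu_t-\nu_\tau|$. By strong convexity, both $\kappa_t(\nu_\tau)-\kappa_t(\nu_t)$ and $\kappa_\tau(\nu_t)-\kappa_\tau(\nu_\tau)$ are at least $r^2/2$. Adding,
\[
r^2\le(h_t-h_\tau)(\nu_\tau)+(h_\tau-h_t)(\nu_t)\le\delta(t)\,(2|\nu_\tau|+r).
\]
Hence $\nu_t\to\nu_\tau$, and so $\kappa_t(\nu_t)\to\kappa_\tau(\nu_\tau)$.
\end{proof}

\section{Counterexamples}\label{Sec:ex}

We show that the extra assumptions in Corollary \ref{Cor:creg} and Section \ref{Sec:gauge} cannot be dropped. Let $A=\{0\}\cup\{1/n:n\ge1\}$. All three examples satisfy $\J0$--$\J3$, and each fiber separates the points of $X$. Thus the closed convex cone $K_a=\{x:f(x)\ge0\text{ for all }f\in\J_a\}$ is pointed, and by the bipolar theorem its positive polar is the weak-$*$ closed cone generated by $\J_a$. So the examples fall within the setting of \cite[Section 4]{G11} as well.

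The first one combines a gap in the order of eventual domination, of the kind studied by Hausdorff and Rothberger, with a Helly selection argument. For a related use of that order to obstruct weak-$*$ sequential convergence, see \cite[Example 5.2]{AMR}.

\begin{Example}[Continuous envelopes without $c$-regularity]
For integer sequences write $u\prec v$ if $u(n)<v(n)$ for all large $n$. By transfinite recursion choose a $\prec$-decreasing family $(u_\xi)_{\xi<\lambda}$ of sequences tending to $+\infty$, continuing until no integer sequence tending to $+\infty$ lies below all of them. Let $\Gamma$ consist of the $u_\xi$ and the constant sequences $1,2,\dots$. It is linearly ordered by $\prec$. Take $X=\ell^1(\Gamma)$. On bounded subsets of $X^*=\ell^\infty(\Gamma)$ the weak-$*$ topology is that of pointwise convergence on $\Gamma$. Put
\begin{align*}
\J_0&=\{f:\Gamma\to[0,1]:\ f\text{ is nondecreasing}\},\\
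C_n&=\{u\mapsto\varphi(u(n)):\ \varphi:\Z\to[0,1]\text{ is nondecreasing}\},\\
\J_{1/n}&=C_n+\tfrac1n\J_0 .
\end{align*}
The fibers are convex, compact and uniformly bounded, and they contain $0$. This gives $\J0$, $\J2$ and $\J3$. They separate the points of $X$, since the indicator of each point of $\Gamma$ is a difference of two members of $\J_0$.

\smallskip
\noindent\emph{Claim: Let $\psi_j:\Gamma\to[0,1]$ be such that, whenever $u\prec v$, we have $\psi_j(u)\le\psi_j(v)$ for all large $j$. Then a subsequence converges pointwise to a member of $\J_0$.}

\smallskip
\noindent\emph{Proof of Claim.} By a diagonal argument we may assume convergence at the constant sequences. Let $q$ be rational. If some $\xi$ satisfies $\psi_j(u_\xi)\le q$ for infinitely many $j$, take the least such $\xi$ and keep only those $j$. The inequality $\psi_j(u_\eta)\le q$ is then eventually true for each $\eta\ge\xi$ and eventually false for each $\eta<\xi$. If there is no such $\xi$, it is eventually false for every $\eta$. Do this for each rational in turn and pass to the diagonal subsequence. Every sequence $\{\psi_j(u_\eta)\}_j$ now stays eventually on one side of each rational, so it converges. The limit function is nondecreasing, and the claim follows.
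\smallskip

The claim applies to sequences in $\J_0$, and to sequences $\psi_j\in C_{n_j}$ with $n_j\to\infty$. Also, each $C_n$ is sequentially compact, being a continuous image of a closed subset of $[0,1]^\Z$. Hence $\J1$ holds and $\J^1_0=\J_0$.

Let $f\in\J_0$ and let $E\sbs\Gamma$ be finite. For large $n$ the map $u\mapsto u(n)$ is strictly increasing on $E$, so some member of $C_n\sbs\J_{1/n}$ agrees with $f$ on $E$. Thus $\J^2_0=\J_0$. The other points of $A$ are isolated, so all envelopes and the gauge function are continuous.

Now let $z\in\J_0$ equal $0$ at the constant sequences and $1$ at every $u_\xi$. If the point $0$ were $c$-regular, there would be nondecreasing $\varphi_n:\Z\to[0,1]$ with $\varphi_n(u(n))\to z(u)$ for all $u\in\Gamma$. Let $w(n)$ be the largest $k\in\{1,\dots,n\}$ with $\varphi_n(k)<1/2$, or $0$ if there is none. Then $w(n)\to+\infty$, because $\varphi_n(k)\to0$ for each $k\ge1$. For each $\xi$ and all large $n$,
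\[
\varphi_n(w(n))<\tfrac12<\varphi_n(u_\xi(n)).
\]
So $w\prec u_\xi$ for all $\xi$, contrary to the choice of the family.

Consequently Corollary 3.3(c) and Theorem 4.1(c) of \cite{G11} fail for this Banach space. So does Theorem 2.4 there, on which they rest. The separable setting of Jensen measures is not affected.
\end{Example}

\begin{Example}[Condition (B) is needed]
Let $X$ be the space of finitely supported sequences with the supremum norm and unit vectors $e_0,e_1,\dots$. The closed unit ball $D$ of $X^*$ is weak-$*$ compact and metrizable. Put $\J_0=2e_0^*+D$ and $\J_{1/n}=\J_0+ne_n^*$. Since $ne_n^*\to0$ weak-$*$, conditions $\J0$--$\J3$ hold and all points are $c$-regular. However,
\[
G(1/n,\pm e_n/n)=1/n\pm1,\qquad G(0,0)=0,
\]
so $G$ is neither upper nor lower semicontinuous. Moreover, take $d=1$, $S=A$, $F_0=0$ and $F_{1/n}(\al)=\al e_n/n$. The steepest descent direction is $1/n-1$ at $(1/n,1/n,0)$ and $0$ at $(0,0,0)$. Thus \cite[Theorems 4.1 and 4.2]{G11} can fail when $X$ is incomplete.
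\end{Example}

\begin{Example}[Joint continuity of the differentials is needed]
In \cite[Theorem 4.2]{G11} the differentials are only assumed continuous in $\sigma$ and $\al$ separately. Take $X=S=\R$, $d=1$ and $\J_a=\{1\}$ for all $a$. Let $F_0=0$ and $F_\sigma(\al)=\frac\sigma2\log(\sigma^2+\al^2)$ for $\sigma\ne0$. Then $F_\sigma'(\al)$ is separately continuous. The steepest descent direction is $-F'_\sigma(\al)$, which equals $-1/2$ when $\sigma=\al\ne0$ and $0$ when $\sigma=\al=0$.
\end{Example}

\end{document}
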